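# Critical Exponents for Weighted Interior-Point Paths in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted paths in semidefinite programming (SDP) are defined through a symmetrization of the complementarity condition. Three of the usual symmetrizations belong to the family $(X^\alpha S^{\alpha+\beta}X^\beta+X^\beta S^{\alpha+\beta}X^\alpha)/2$, where $\alpha\ge\beta\ge0$ and $\alpha>0$. In linear programming all its members give the same family of paths. We show that in SDP the values $\alpha=\frac14,\frac13,\frac12,1$ are critical.

We consider infeasible paths for problems of order $n\ge3$ that have a complementary optimal pair, with a positive definite weight that is not a multiple of the identity. Weighted centers exist for all such problems if and only if $\alpha>\frac14$. In that range their complementarity gap always tends to zero if and only if $\alpha>\frac13$, and they always stay bounded if and only if $\alpha\ge\frac12$. For $\alpha<\frac12$ uniqueness fails on some problem. For $\alpha\ge\frac12$ there is a unique analytic path for every weight in a conic neighborhood of the identity whose size does not depend on $n$. The map $(XS+SX)/2$ is the only member of the family with uniqueness for all weights and all problems.

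**Keywords:** semidefinite programming, weighted central path, symmetrization, matrix powers

## 1 INTRODUCTION

An interior point algorithm for SDP usually starts away from the central path, and often outside the feasible set. Weighted infeasible paths are curves that lead from such points to the optimal set. Their definition requires a symmetric substitute for the product $XS$, and several substitutes are in use. This paper studies how the basic properties of the paths depend on that choice.

### 1.1 The primal and the dual problem

Let $S^n$ be the space of real symmetric $n\times n$ matrices, with $X\bullet S=\operatorname{tr}(XS)$, and let $S^n_{++}$ be the cone of positive definite matrices. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $A_1,\dots,A_m,C\in S^n$ and $b\in\mathbb R^m$, put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. We consider the pair

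$$\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\} \tag{1}$$

and its optimality system

$$\mathcal A(X)=b,\qquad \mathcal A^*(y)+S=C,\qquad XS=0,\qquad X,S\succeq0. \tag{2}$$

Suppose that the $A_i$ are linearly independent and both problems are strictly feasible. Then (2) is solvable. Moreover, for each $\mu>0$ the system with $XS=\mu I$ in place of $XS=0$ has exactly one solution, and these solutions form the central path (see [8]).

### 1.2 Power symmetrizations

Throughout the paper $\alpha\ge\beta\ge0$ and $p=\alpha+\beta>0$. With the convention that a zeroth power is $I$, define

$$\Phi_{\alpha,\beta}(X,S)=\tfrac12\big(X^\alpha S^pX^\beta+X^\beta S^pX^\alpha\big). \tag{3}$$

The trace of this matrix is $X^p\bullet S^p$, so for $X,S\succeq0$ it vanishes exactly when $XS=0$. Trnovská [16] treats five symmetrizations. The three that do not involve Cholesky factors are

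$$\Phi_{1,0}=\tfrac12(XS+SX),\qquad \Phi_{\frac12,\frac12}=X^{1/2}SX^{1/2},\qquad \Phi_{\frac12,0}=\tfrac12(X^{1/2}S^{1/2}+S^{1/2}X^{1/2}).$$

The first is the Alizadeh–Haeberly–Overton (AHO) map [1]. For $p=1$, formula (3) is Zhang's symmetrization [18] of $XS$ with the scaling matrix $X^{-\beta}$.

### 1.3 Weighted paths

Fix $\triangle b\in\mathbb R^m$, $\triangle C\in S^n$ and a weight $W\succ0$. The *weighted centers* with parameter $\mu>0$ are the solutions of

$$\begin{aligned}
\mathcal A(X)&=b+\mu\triangle b, & X&\succ0,\\
\mathcal A^*(y)+S&=C+\mu\triangle C, & S&\succ0,\\
\Phi_{\alpha,\beta}(X,S)&=\mu^pW.
\end{aligned} \tag{4}$$

We use the following assumptions.

(A1) $\mathcal A^*$ is injective.

(A2) System (2) has a solution $(X^*,y^*,S^*)$.

(A3) For a given $\mu_0>0$, some $(X_0,y_0,S_0)$ satisfies the first two lines of (4) with $\mu=\mu_0$.

Data $(\mathcal A,b,C,\triangle b,\triangle C,\mu_0)$ satisfying (A1)–(A3) will be called an *instance*. This is the setting of [16], because by Section 1.1 assumption (A3) is equivalent to the solvability of (4) for $\mu=\mu_0$ and $W=I$. A strictly feasible pair (1) satisfying (A1) is an instance with $\triangle b=0$, $\triangle C=0$ and arbitrary $\mu_0$.

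A weight is *nonscalar* if it is not a multiple of $I$. As in [16], we put

$$\mathcal M_\varepsilon=\{W\succ0:\ \|W-\nu I\|<\varepsilon\nu\ \text{ for some }\nu>0\}.$$

### 1.4 Motivation and goal

For the AHO map, existence and uniqueness of weighted paths for all weights go back to Monteiro and Pang [11] and to Preiss and Stoer [14]. Monteiro and Zanjácomo [13] treated further maps with restricted sets of weights. By [16, Theorem 2], system (4) has exactly one solution for every instance and every $\mu\in(0,\mu_0]$ in these cases:

- $(\alpha,\beta)=(1,0)$ and $W\succ0$;
- $(\alpha,\beta)=(\frac12,\frac12)$ and $W\in\mathcal M_{1/\sqrt2}$;
- $(\alpha,\beta)=(\frac12,0)$ and $W\in\mathcal M_\tau$, with an explicit constant $\tau$.

The limiting behavior of weighted paths is studied in [9, 10, 14, 17], and other notions of weighted centers appear in [5, 15]. We know of no existence or uniqueness results for the remaining members of (3).

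It is natural to ask whether the exponents $1$ and $\frac12$ are special or merely convenient. For diagonal matrices the last equation of (4) reads $XS=\mu W^{1/p}$. So in linear programming the exponents affect the Newton directions, as in [6], but not the family of paths.

In SDP the answer is different. The table below refers to $n\ge3$ and nonscalar weights. "Yes" means that the property holds for all instances, and "no" means that it fails for some instance.

| | $\alpha\le\frac14$ | $\frac14<\alpha\le\frac13$ | $\frac13<\alpha<\frac12$ | $\alpha\ge\frac12$ |
|---|---|---|---|---|
| centers exist for all $\mu\le\mu_0$ | no | yes | yes | yes |
| $X\bullet S\to0$ as $\mu\to0$ | – | no | yes | yes |
| centers are bounded | – | no | no | yes |
| at most one center, $W$ near $I$ | no | no | no | yes |
| at most one center, all $W$ | no | no | no | only $\Phi_{1,0}$ |

Thus both square-root maps lie exactly on the boundary of the region in which the theory of [16] holds, and the AHO map is the only member that admits every weight. We also find the exact worst-case rates for $\frac14<\alpha<\frac12$. The complete statement is Theorem 2.

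Our neighborhood of $I$ is independent of $n$, but we do not compute its radius, and we do not improve the known radii for the classical maps. Where uniqueness is not established, our statements concern the set of centers for each $\mu$, and no continuous selection is claimed.

## 2 PRELIMINARIES

We use three standard facts from [2, Chapter V].

- *Löwner–Heinz inequality.* If $0\preceq P\preceq Q$ and $0\le\theta\le1$, then $P^\theta\preceq Q^\theta$.
- *Daleckii–Krein formula.* In an eigenbasis of $X$, the derivative of $f(X)$ in the direction $\dot X$ has entries $\frac{f(x_i)-f(x_j)}{x_i-x_j}\dot X_{ij}$. The quotient means $f'(x_i)$ if $x_i=x_j$.
- For $Q\succ0$ and $0<\theta<1$, we have $Q^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty v^{\theta-1}(I+vQ^{-1})^{-1}dv$.

The letter $c$ denotes positive constants that may change from line to line.

For $X\succ0$, the equation $X^\alpha QX^\beta+X^\beta QX^\alpha=2W$ has a unique solution $Q=Q_W(X)$. In an eigenbasis of $X$ it is given by

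$$Q_{ij}=\frac{2W_{ij}}{x_i^\alpha x_j^\beta+x_i^\beta x_j^\alpha}. \tag{5}$$

Since $X^\beta QX^\beta=2\int_0^\infty e^{-tX^{\alpha-\beta}}We^{-tX^{\alpha-\beta}}dt$, the matrix $Q$ is positive semidefinite whenever $W$ is. For $W\succeq0$ we may therefore define

$$F_W(X)=Q_W(X)^{1/p}.$$

The last equation of (4) is equivalent to $S=\mu F_W(X)$. The map $F$ is continuous in $(X,W)$, and it is analytic where $W\succ0$. For $t>0$ and orthogonal $U$ it satisfies

$$F_I(X)=X^{-1},\qquad F_W(tX)=t^{-1}F_W(X),\qquad F_{U^TWU}(U^TXU)=U^TF_W(X)U.$$

In particular we may work in any orthonormal basis. For $W\succ0$ put $\omega=\max\{\|W\|,\|W^{-1}\|\}$.

**Lemma 1** *Let $X,W\succ0$ and $S=F_W(X)$. Then*

$$\omega^{-1}X^{-p}\preceq S^p\preceq\omega X^{-p}, \tag{6}$$

$$\|X^tS^t\|^2\le\omega\qquad\text{for }|t|\le p/2. \tag{7}$$

*Proof.* The linear map $W\mapsto Q_W(X)$ preserves order and sends $I$ to $X^{-p}$, which gives (6). Apply the Löwner–Heinz inequality to (6) if $t\ge0$, and to its inverse if $t<0$. As $\omega\ge1$, we obtain $S^{2t}\preceq\omega X^{-2t}$, which is (7). ■

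The next lemma extends the trace argument of [16, Lemma 1].

**Lemma 2** *Let $X,W\succ0$, $\mu>0$ and $S=\mu F_W(X)$. With a constant $c$ that depends only on $n$ and on an upper bound for $\omega$,*

*a) $X\bullet S\le c\mu$ if $\alpha\ge\frac12$;*

*b) $X\bullet S\le c\mu^{2\alpha}(\|X\|\,\|S\|)^{1-2\alpha}$ if $\alpha<\frac12$.*

*Proof.* First let $\mu=1$. The matrix $N=X^\alpha S^pX^\beta$ is similar to $X^pS^p$, so its eigenvalues are positive. Hence

$$4\|W\|_F^2=2\|N\|_F^2+2\operatorname{tr}N^2\ge2\|N\|_F^2.$$

We have $X^\alpha S^\alpha=NX^{-\beta}S^{-\beta}$ and $\beta\le p/2$, so (7) gives $\|X^\alpha S^\alpha\|_F^2\le2\omega\|W\|_F^2\le 2n\omega^3$. For general $\mu$, homogeneity yields $X^{2\alpha}\bullet S^{2\alpha}\le2n\omega^3\mu^{2\alpha}$.

Let $u_i$ and $v_j$ be orthonormal eigenvectors of $X$ and $S$. Then $X^t\bullet S^t=\sum_{i,j}(x_is_j)^t(u_i^Tv_j)^2$ and $\sum_{i,j}(u_i^Tv_j)^2=n$. Statement a) follows from $x_is_j/\mu\le1+(x_is_j/\mu)^{2\alpha}$. Statement b) follows from $x_is_j\le(\|X\|\|S\|)^{1-2\alpha}(x_is_j)^{2\alpha}$. ■

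The last lemma of this section explains why $\alpha$ is the decisive exponent. If one eigenvalue of $X$ exceeds the others by a factor of order $1/\rho$, then the corresponding eigenvector of $S$ is tilted by an angle of order $\rho^\alpha$.

Let $n\ge2$, and split $W\succ0$ after its first row and column. Put

$$W=\begin{pmatrix}w_{11}&w^T\\ w&\bar W\end{pmatrix},\qquad z=\begin{pmatrix}0\\ \bar z\end{pmatrix},\qquad \bar z=\begin{cases}2\bar W^{-\beta/p}w,&\alpha>\beta,\\ \bar W^{-\beta/p}w,&\alpha=\beta.\end{cases}$$

If $W$ is nonscalar, we can choose the basis so that $e_1$ is not an eigenvector of $W$, and then $z\ne0$. If also $n\ge3$, a rotation of $e_2,\dots,e_n$ makes both components $z_2$ and $z_3$ nonzero.

**Lemma 3** *Consider sequences $\rho\downarrow0$, $W'\to W$ and $T\to\bar W^{1/p}$. Let $X=\operatorname{diag}(1,\rho T)$ and $S=F_{W'}(X)$. Let $\eta$ be a unit eigenvector for the smallest eigenvalue of $S$, with $\eta_1\ge0$. Then*

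$$\eta=e_1-\rho^\alpha(z+o(1)),\qquad X\bullet S\ge\rho^{2\alpha-1}(\|z\|^2+o(1)).$$

*Proof.* We have $Q_{\bar W}(\bar W^{1/p})=I$. By (5), the blocks of $Q=S^p$ are therefore

$$Q_{11}=w'_{11},\qquad Q_{21}=2(\rho^\alpha T^\alpha+\rho^\beta T^\beta)^{-1}w'=\rho^{-\beta}(\bar z+o(1)),\qquad Q_{22}=\rho^{-p}(I+o(1)).$$

Thus $\rho S\to\operatorname{diag}(0,I)$ and $\eta\to e_1$. The smallest eigenvalue $q$ of $Q$ is at most $w'_{11}$. Hence the last $n-1$ components of $\eta$ are

$$-\eta_1(Q_{22}-qI)^{-1}Q_{21}=-\rho^\alpha(\bar z+o(1)),$$

and $1-\eta_1^2=\rho^{2\alpha}(\|z\|^2+o(1))$. This proves the first claim. The other eigenvalues of $S$ equal $\rho^{-1}(1+o(1))$, so $X\bullet S\ge S_{11}\ge\rho^{-1}(1+o(1))(1-\eta_1^2)$. ■

## 3 WEIGHTED PATHS FOR THE POWER SYMMETRIZATIONS

The solutions of (4) are the zeros in $S^n_{++}\times\mathbb R^m\times S^n_{++}$ of the map

$$G_{\mu,W}(X,y,S)=\big(\mathcal A(X)-b-\mu\triangle b,\ \ \mathcal A^*(y)+S-C-\mu\triangle C,\ \ S-\mu F_W(X)\big).$$

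### 3.1 Regularity of the Fréchet derivative

A vector $(\dot X,\dot y,\dot S)$ in the kernel of $DG_{\mu,W}$ satisfies $\dot X\bullet\dot S=0$ and $\dot S=\mu DF_W(X)[\dot X]$. Under (A1), the derivative $DG_{\mu,W}$ is therefore nonsingular if

$$\dot X\bullet DF_W(X)[\dot X]<0\qquad\text{for all }\dot X\in S^n\setminus\{0\}. \tag{8}$$

Sign conditions of this kind are the usual route to regularity [12, 13]. For $W=I$, condition (8) holds for all exponents. We will prove it for $\alpha\ge\frac12$ and $W$ near $I$.

In this subsection $W=I+E$ with $\|E\|\le\varepsilon\le\frac14$, and $S=F_W(X)$. All constants, and all further smallness requirements on $\varepsilon$, depend only on the exponents involved. They do not depend on $n$ or $X$.

Fix $X\succ0$ and a direction $\dot X=X^{1/2}HX^{1/2}$ with $\|H\|_F=1$. A dot denotes the derivative of a function of $X$ in this direction. Let $\Lambda=\log X$ have eigenvalues $\lambda_i$, and put $t_{ij}=\lambda_i-\lambda_j$. For $0\le\delta\le\frac12$ define

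$$\sigma_\delta(Z)=X^\delta ZX^{-\delta},\qquad B_\delta=X^{-\delta}(X^\delta)^{\boldsymbol\cdot},\qquad B=B_{1/2}.$$

In an eigenbasis of $X$, the Daleckii–Krein formula gives

$$\dot\Lambda_{ij}=\frac{t_{ij}H_{ij}}{2\sinh(t_{ij}/2)},\qquad (B_\delta)_{ij}=\frac{(1-e^{-\delta t_{ij}})H_{ij}}{2\sinh(t_{ij}/2)},\qquad \sigma_\delta(B)_{ij}=\frac{e^{\delta t_{ij}}H_{ij}}{1+e^{t_{ij}/2}}.$$

Consequently

$$\|\dot\Lambda\|_F,\ \|B_\delta\|_F,\ \|\sigma_\delta(B)\|_F\le1,\qquad B+B^T=H,\qquad \|B\|_F\ge\tfrac12,\qquad \operatorname{tr}B^2\ge0. \tag{9}$$

For a matrix function $Z$ of $X$ we write $Z\approx_\delta I$ if

$$\|\sigma_\delta(Z)-I\|\le c\varepsilon\qquad\text{and}\qquad\|\sigma_\delta(\dot Z)\|_F\le c\varepsilon.$$

Since $\sigma_\delta$ is multiplicative, this property is preserved by products, by $Z\mapsto2I-Z$, and, for small $\varepsilon$, by inversion. The difference $(\sigma_\delta Z)^{\boldsymbol\cdot}-\sigma_\delta(\dot Z)$ is the commutator of $B_\delta^T$ and $\sigma_\delta(Z)-I$. Hence

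$$Z\approx_\delta I\quad\Longleftrightarrow\quad\sigma_\delta(Z)\approx_0I. \tag{10}$$

The next proof uses the Fourier method for Schur multipliers, familiar from the theory of Heinz means [3, Chapter 5].

**Lemma 4** *Let $L_u=X^uS^pX^{p-u}$.*

*a) If $\beta<u<\alpha$ or $u=p/2$, then $L_u\approx_0I$.*

*b) If $\alpha>\beta$, then $\|\dot L_\beta\|_F\le c\varepsilon$, and $L_\beta\approx_\delta I$ for $0<\delta<\min\{\alpha-\beta,\frac12\}$.*

*Proof.* If $\alpha=\beta$, then $L_{p/2}=W$ and there is nothing to prove. Let $\alpha>\beta$. By (5),

$$(L_u-I)_{ij}=f_u(t_{ij})E_{ij},\qquad f_u(t)=\frac{e^{(u-p/2)t}}{\cosh((\alpha-\beta)t/2)}.$$

Put $E_\zeta=e^{\mathrm i\zeta\Lambda}Ee^{-\mathrm i\zeta\Lambda}$ for $\zeta\in\mathbb R$. Then $\|E_\zeta\|\le\varepsilon$. Also $\|\dot E_\zeta\|_F\le2|\zeta|\varepsilon$, by the Daleckii–Krein formula and (9).

For $\beta<u<\alpha$ the function $f_u$ is a Schwartz function, so $f_u(t)=\int g(\zeta)e^{\mathrm i\zeta t}d\zeta$ with a Schwartz function $g$. Then $L_u-I=\int g(\zeta)E_\zeta\,d\zeta$, and a) follows.

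The derivative of $f_\beta(t)=2/(1+e^{(\alpha-\beta)t})$ is a Schwartz function. Writing $f_\beta'(t)=\int g(\zeta)e^{\mathrm i\zeta t}d\zeta$, we get

$$L_\beta=W+\int g(\zeta)\,\frac{E_\zeta-E}{\mathrm i\zeta}\,d\zeta .$$

Hence $\|\dot L_\beta\|_F\le2\varepsilon\int|g|$. The last claim follows from a) and (10), because $\sigma_\delta(L_\beta)=L_{\beta+\delta}$. ■

**Lemma 5** *Let $\Gamma_q=X^{q/2}S^qX^{q/2}$. If $0<|q|<p$ and $0\le2\delta<\min\{|q|,p-|q|,1\}$, then $\Gamma_q\approx_\delta I$.*

*Proof.* Since $\Gamma_{-q}=\Gamma_q^{-1}$, we may assume $q>0$. Put $Y=L_{p/2}$. The proof of (6) gives $\|Y-I\|\le\varepsilon$, and Lemma 4 gives $\|\dot Y\|_F\le c\varepsilon$. We have

$$\sigma_\delta(\Gamma_q)=\Psi(X,Y):=X^{q/2+\delta}\big(X^{-p/2}YX^{-p/2}\big)^{q/p}X^{q/2-\delta}.$$

By (10), it suffices to bound $\Psi-I$ and the contributions of the two arguments to $\dot\Psi$.

*The value.* Define

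$$\psi(t)=\frac{e^{pt/2}}{\sqrt{1+e^{pt}}},\qquad \varphi^\pm(t)=\sqrt{\frac{p\sin(\pi q/p)}{\pi}}\ \frac{e^{(q/2\pm\delta)t}}{\sqrt{1+e^{pt}}}.$$

Then $0<\psi<1$, and the functions $\varphi^\pm$, $(\varphi^\pm)'$ and $\psi'$ decay exponentially at both ends of $\mathbb R$. For a function $f$, write $f_\tau=f(\Lambda+\tau I)$.

Substitute $v=e^{p\tau}$ in the integral formula for the power $q/p$, and subtract the same formula for $Y=I$. This gives

$$\Psi-I=\int_{\mathbb R}\varphi^+_\tau Z_\tau\varphi^-_\tau\,d\tau,\qquad Z_\tau=\big(I+\psi_\tau(Y^{-1}-I)\psi_\tau\big)^{-1}-I. \tag{11}$$

Here $\|Z_\tau\|\le c\varepsilon$. For a unit vector $v$ we have $\int\|f_\tau v\|^2d\tau=\|f\|_{L^2}^2$. The Cauchy–Schwarz inequality therefore gives $\|\Psi-I\|\le c\varepsilon$.

*The derivative in $X$, with $Y$ fixed.* We use the inequalities

$$\Big\|\int f_\tau M_\tau\,d\tau\Big\|_F^2\le\|f\|_{L^2}^2\int\|M_\tau\|_F^2\,d\tau,\qquad \int\|\dot f_\tau\|_F^2\,d\tau\le\|f'\|_{L^2}^2. \tag{12}$$

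The first is the entrywise Cauchy–Schwarz inequality in an eigenbasis of $X$, and it also holds with $f_\tau$ on the right of $M_\tau$. The second follows from $\|\dot\Lambda\|_F\le1$ and

$$(\dot f_\tau)_{ij}=\dot\Lambda_{ij}\int_0^1f'(\tau+\lambda_j+rt_{ij})\,dr.$$

Differentiating (11) produces three integrals, with integrands

$$\dot\varphi^+_\tau Z_\tau\varphi^-_\tau,\qquad \varphi^+_\tau\dot Z_\tau\varphi^-_\tau,\qquad \varphi^+_\tau Z_\tau\dot\varphi^-_\tau .$$

With $Y$ fixed, $\|\dot Z_\tau\|_F\le c\varepsilon\|\dot\psi_\tau\|_F$. By (12), each of the three integrals has Frobenius norm at most $c\varepsilon$.

*The derivative in $Y$, with $X$ fixed.* The matrix $S^p$ varies in the direction $X^{-p/2}\dot YX^{-p/2}$. Write this direction as $S^{p/2}KS^{p/2}$. Then $\|K\|_F\le c\varepsilon$ by (7).

By the Daleckii–Krein formula, $S^q$ varies in the direction $S^{q/2+\delta}K'S^{q/2-\delta}$, where in an eigenbasis of $S$

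$$K'_{ij}=e^{-\delta t}\,\frac{\sinh(qt/2)}{\sinh(pt/2)}\,K_{ij},\qquad t=\log(s_i/s_j).$$

The factor in front of $K_{ij}$ is bounded because $q+2\delta<p$. The contribution to $\dot\Psi$ is

$$(X^{q/2+\delta}S^{q/2+\delta})\,K'\,(S^{q/2-\delta}X^{q/2-\delta}),$$

and by (7) its Frobenius norm is at most $c\varepsilon$. ■

**Theorem 1** *Let $\alpha\ge\frac12$. There is $\varepsilon(\alpha,\beta)>0$ such that (8) holds for every $n$, every $X\succ0$ and every $W\in\mathcal M_{\varepsilon(\alpha,\beta)}$.*

*Proof.* Since $F_{\nu W}=\nu^{1/p}F_W$, we may assume that $W=I+E$ as above. Put $V=X^{1/2}SX^{1/2}$. Then $\dot V=B^TV+VB+X^{1/2}\dot SX^{1/2}$. Using $H=B+B^T$, we obtain

$$-\tfrac12\,\dot X\bullet\dot S=\operatorname{tr}(B^TVB)+J(V),\qquad\text{where } J(Z)=\operatorname{tr}(ZB^2)-\operatorname{tr}(\dot ZB). \tag{13}$$

The trace of a product is unchanged when $\sigma_\delta$ is applied to every factor. So (9) shows that, for any $\delta\in[0,\frac12]$,

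$$Z\approx_\delta I\quad\Longrightarrow\quad J(Z)\ge\operatorname{tr}B^2-c\varepsilon\ge-c\varepsilon. \tag{14}$$

In particular, if $V\approx_0I$, then the right-hand side of (13) is at least $\frac14-c\varepsilon$, and we are done. This covers $p=1$, where $V=L_{p/2}$, and $p>1$, where $V=\Gamma_1$.

Now let $\frac12\le p<1$. Then

$$V=L^T\Gamma L,\qquad L=L_{p-1/2},\qquad\Gamma=\Gamma_{1-2p}.$$

Either $\Gamma=I$ or $0<|1-2p|<p$. Hence $\Gamma\approx_\delta I$ for every sufficiently small $\delta\ge0$. If $\alpha>\frac12$, then $\beta<p-\frac12<\alpha$. In that case $L\approx_0I$, and again $V\approx_0I$.

There remains the critical case $\alpha=\frac12>\beta$. Here $L=L_\beta$, and Lemma 4 gives no bound for $\|L\|$. Instead we use the identity $L+L^T=2W$, which gives

$$V=2E\Gamma L+(2I-L)\Gamma L.$$

Fix a small $\delta>0$ that depends only on $\beta$. By Lemma 4 b), $(2I-L)\Gamma L\approx_\delta I$, so (14) applies to this term.

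Put $M=\|LB\|_F$. From $\operatorname{tr}(B^TLB)=\operatorname{tr}(B^TWB)\ge(1-\varepsilon)\|B\|_F^2$ we get $M\ge(1-\varepsilon)/2$. Since $\Gamma\approx_0I$ and $\|\dot L\|_F\le c\varepsilon$, we have $\operatorname{tr}(B^TVB)\ge(1-c\varepsilon)M^2$ and

$$J(E\Gamma L)=\operatorname{tr}\big(E\Gamma(LB)B\big)-\operatorname{tr}\big(E\dot\Gamma(LB)\big)-\operatorname{tr}\big(E\Gamma\dot LB\big)\ge-c\varepsilon(M+1).$$

The right-hand side of (13) is therefore at least $(1-c\varepsilon)M^2-c\varepsilon(M+1)$. As $M\ge\frac38$, this is positive once $\varepsilon$ is small enough. ■

### 3.2 Boundedness and the complementarity gap

For $\alpha>\frac14$ define

$$\gamma=\max\Big\{0,\ \frac{1-2\alpha}{4\alpha-1}\Big\}. \tag{15}$$

Note that $\gamma<1$ exactly when $\alpha>\frac13$, and $\gamma=0$ exactly when $\alpha\ge\frac12$.

**Lemma 6** *Let $\alpha>\frac14$ and fix an instance. Every solution of (4) with $0<\mu\le\mu_0$ satisfies*

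$$\|X\|+\|S\|\le c\mu^{-\gamma},\qquad X\bullet S\le c\mu^{1-\gamma}.$$

*The constant depends only on $\alpha$, the instance and an upper bound for $\omega$.*

*Proof.* We use the comparison point of [16, Lemma 5]. Let $t=\mu/\mu_0$ and

$$(\hat X,\hat y,\hat S)=t(X_0,y_0,S_0)+(1-t)(X^*,y^*,S^*).$$

This point satisfies the first two lines of (4), so $(X-\hat X)\bullet(S-\hat S)=0$. Also $\hat X\bullet\hat S\le ct$, because $X^*\bullet S^*=0$. Thus

$$t(X_0\bullet S+X\bullet S_0)\le\hat X\bullet S+X\bullet\hat S\le X\bullet S+ct.$$

It follows that $R=\|X\|+\|S\|$ satisfies $R\le c(1+X\bullet S/\mu)$. For $\alpha\ge\frac12$, Lemma 2 a) finishes the proof.

For $\alpha<\frac12$, Lemma 2 b) gives $R\le c(1+\mu^{2\alpha-1}R^{2-4\alpha})$. Hence either $R\le2c$ or $R^{4\alpha-1}\le2c\mu^{2\alpha-1}$, which proves the first bound. The second follows from Lemma 2 b), since $2\alpha-\gamma(2-4\alpha)=1-\gamma$. ■

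An instance with only two constraints shows that both the restriction $\alpha>\frac14$ and the exponent $\gamma$ are sharp.

**Lemma 7** *Let $n\ge3$ and $\alpha<\frac12$, and let $W\succ0$ be nonscalar. There is an instance such that, for all sufficiently small $\mu>0$:*

*a) if $\alpha\le\frac14$, then (4) has no solution;*

*b) if $\alpha>\frac14$, then every solution satisfies $\|X\|+\|S\|\ge c\mu^{-\gamma}$ and $X\bullet S\ge c\mu^{1-\gamma}$.*

*Proof.* Choose the basis so that the vector $z$ of Lemma 3 has $z_2z_3\ne0$. Take

$$A_1=e_1e_2^T+e_2e_1^T,\quad A_2=I-e_1e_1^T,\quad b=0,\quad C=0,\quad\triangle b=(0,n-1),\quad\triangle C=I.$$

Assumption (A2) holds with the zero solution, and (A3) holds with $\mu_0=1$ and the point $(I,0,I)$. The linear equations of (4) say that

$$X_{12}=0,\qquad\sum_{i\ge2}X_{ii}=(n-1)\mu,\qquad S=\begin{pmatrix}\mu&u&0\\u&s&0\\0&0&sI_{n-2}\end{pmatrix} \tag{16}$$

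for some $u$ and $s$. Positive definiteness gives $u^2<\mu s$. Consider any sequence of solutions with $\mu\to0$.

*Eigenvalues.* Let $x=x_1\ge\dots\ge x_n$ be the eigenvalues of $X$, and let $s_1\le\dots\le s_n$ be those of $S$. By (6),

$$\omega^{-1/p}\mu\le x_is_i\le\omega^{1/p}\mu\qquad(i=1,\dots,n).$$

By (16) and interlacing, $x_2\le(n-1)\mu$, $s_1\le\mu$, $s_2=s$ and $s_n\le s+\mu$. Therefore $x$ and $s$ are bounded away from zero, and

$$\rho:=\frac{\mu}{xs}\to0.$$

Moreover, for $i\ge2$ the ratios $x_i/(\rho x)$ are bounded above and away from zero.

*Eigenvectors.* Let $\xi$ be a unit eigenvector of $X$ for $x$, and let $\eta$ be a unit eigenvector of $S$ for $s_1$, with $\xi_1,\eta_1\ge0$. For $i\ge2$ we have $x\xi_i^2\le X_{ii}\le(n-1)\mu$, so $\xi\to e_1$. Further, $0=X_{12}=x\xi_1\xi_2+O(x_2)$. The equation $S\eta=s_1\eta$ gives $(s-s_1)\eta_2=-u\eta_1$ and $\eta_i=0$ for $i\ge3$. Hence

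$$\xi_2=O(\rho),\qquad\xi_3=O(\sqrt{\mu/x}),\qquad\eta_2=O(\sqrt{\mu/s}),\qquad\eta_3=0. \tag{17}$$

*Comparison with Lemma 3.* Choose orthogonal matrices $U\to I$ with $Ue_1=\xi$, and put $W'=U^TWU$. Then

$$x^{-1}U^TXU=\operatorname{diag}(1,\rho T),\qquad \rho\,F_{W'}(\operatorname{diag}(1,\rho T))=s^{-1}U^TSU\to\operatorname{diag}(0,I),$$

where $T$ is bounded. Take $p$-th powers in the second relation. The lower right block shows that $P:=Q_{\bar W'}(T)\to I$. From $T^\alpha PT^\beta+T^\beta PT^\alpha=2\bar W'$ we conclude that $T^p\to\bar W$. So Lemma 3 applies and gives

$$\eta-\xi=-\rho^\alpha(z+o(1)),\qquad X\bullet S\ge c\mu\rho^{2\alpha-1}. \tag{18}$$

Compare the second and third components in (17) and (18). Since $z_2z_3\neq0$ and $\rho=o(\rho^\alpha)$, we get $\rho^{2\alpha}=O(\mu/s)$ and $\rho^{2\alpha}=O(\mu/x)$. Their product is $\rho^{4\alpha}=O(\mu\rho)$, that is,

$$\rho^{4\alpha-1}=O(\mu).$$

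If $\alpha\le\frac14$, this is impossible, because the left-hand side is eventually at least $1$. This proves a).

If $\alpha>\frac14$, then (18) gives $\liminf\mu^{\gamma-1}X\bullet S>0$. As the sequence was arbitrary, the bound on $X\bullet S$ in b) follows. The bound on the norms follows from $X\bullet S=\mu(X_{11}+(n-1)s)$, which is a consequence of (16). ■

### 3.3 The existence of weighted centers

Analytic continuation, as used in [14, 16], requires a nonsingular derivative, which is not available for general weights. We use the Brouwer degree instead, as Chi, Gowda and Tao [4] did for the Jordan product.

We need the following consequence of homotopy invariance [7, Chapter 1]. Let $G_t:\Omega\to\mathbb R^N$, $0\le t\le1$, be a continuous homotopy on an open set $\Omega\subset\mathbb R^N$, all of whose zeros lie in one compact subset of $\Omega$. If $G_0$ is smooth and has exactly one zero, and its derivative there is nonsingular, then $G_1$ has a zero.

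**Lemma 8** *Let $\alpha>\frac14$. Then (4) has a solution for every instance, every $W\succ0$ and every $\mu\in(0,\mu_0]$.*

*Proof.* Fix $\mu$, and consider $G_{\mu,W_t}$ with $W_t=(1-t)I+tW$. All these weights lie between $\omega^{-1}I$ and $\omega I$. By Lemma 6 and (A1), the zeros are bounded uniformly in $t$. By (6) they satisfy

$$\lambda_{\min}(X)\ge\omega^{-1/p}\mu/\|S\|,\qquad\lambda_{\min}(S)\ge\omega^{-1/p}\mu/\|X\|.$$

Hence they lie in a compact subset of $S^n_{++}\times\mathbb R^m\times S^n_{++}$.

For $t=0$ the last equation is $XS=\mu I$. The perturbed pair of problems is strictly feasible, as the point $(\hat X,\hat y,\hat S)$ shows. So there is exactly one zero. The derivative at this zero is nonsingular, because (8) holds for $W=I$. ■

### 3.4 The uniqueness of weighted centers

We call $W\succ0$ a *uniqueness weight* if (4) has at most one solution for every instance and every $\mu\in(0,\mu_0]$. For $W\succeq0$ and $X_1,X_2\succ0$, put

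$$D_W(X_1,X_2)=(X_1-X_2)\bullet\big(F_W(X_1)-F_W(X_2)\big).$$

**Lemma 9** *Let $n\ge2$. A matrix $W\succ0$ is a uniqueness weight if and only if $D_W(X_1,X_2)<0$ whenever $X_1\ne X_2$. If this fails, then (4) has two solutions for some strictly feasible instance with $\triangle b=0$, $\triangle C=0$ and $\mu=1$.*

*Proof.* Two solutions of (4) satisfy $(X_1-X_2)\bullet(S_1-S_2)=0$, so $D_W(X_1,X_2)=0$. Since $X$ determines $S$ and $y$, the condition is sufficient.

Suppose that it fails. The set of pairs $X_1\ne X_2$ is connected, because it is an open convex set with a subspace of codimension at least $3$ removed. As $D_W(X,2X)<0$, there is a pair $X_1\ne X_2$ with $D_W(X_1,X_2)=0$.

Let $S_j=F_W(X_j)$, and let $A_1,\dots,A_m$ be a basis of the orthogonal complement of $X_1-X_2$. Put $b=\mathcal A(X_1)$ and $C=S_1$. Since $S_1-S_2$ lies in the range of $\mathcal A^*$, both pairs $(X_j,S_j)$ are strictly feasible. Both give solutions of (4) with $\triangle b=0$, $\triangle C=0$ and $\mu=\mu_0=1$. ■

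**Lemma 10** *Let $n\ge2$ and $\alpha<\frac12$. Then no nonscalar $W\succ0$ is a uniqueness weight.*

*Proof.* Choose the basis so that $z\ne0$. Let $\rho\to0$, and put $t=\rho^{\alpha-1/2}$, so that $t\to\infty$. Take $X_1=\operatorname{diag}(1,\rho\bar W^{1/p})$ and $S_1=F_W(X_1)$, and let $\eta$ be as in Lemma 3. Put

$$X_2=\eta\eta^T+\rho(I-\eta\eta^T),\qquad S_2=F_W(X_2).$$

Lemma 3 gives $X_1\bullet S_1\ge ct^2$. By (6), we have $\|S_1\|,\|S_2\|=O(1/\rho)$ and $\eta^TS_1\eta=O(1)$. Hence $X_2\bullet S_1=O(1)$. Lemma 2 b) gives $\eta^TS_2\eta\le X_2\bullet S_2=O(t^2)$, and so

$$X_1\bullet S_2\le e_1^TS_2e_1+O(1)\le2\eta^TS_2\eta+2\|S_2\|\,\|e_1-\eta\|^2+O(1)=O(t^2).$$

Therefore

$$D_W(X_1,tX_2)=X_1\bullet S_1+X_2\bullet S_2-t\,X_2\bullet S_1-t^{-1}X_1\bullet S_2\ge ct^2-O(t).$$

This is positive for small $\rho$, and Lemma 9 applies. ■

**Lemma 11** *Let $n\ge2$. If every $W\succ0$ is a uniqueness weight, then $(\alpha,\beta)=(1,0)$.*

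*Proof.* By Lemma 9 and continuity, $D_W\le0$ also for $W=e_1e_1^T$. By considering matrices $\operatorname{diag}(X,I_{n-2})$, we may assume that $n=2$.

Let $X(\theta,r)$ have the eigenvalue $1$ with eigenvector $(\cos\theta,\sin\theta)^T$, and the other eigenvalue $r>0$. Put

$$g(r)=\frac{2}{r^\alpha+r^\beta},\qquad k(r)=r^{-p}-g(r)^2.$$

Then $k(r)\ge0$, with equality exactly when $r=1$ or $\alpha=\beta$. In the eigenbasis of $X=X(\theta,r)$,

$$Q_W(X)=\begin{pmatrix}\cos^2\theta&-g\sin\theta\cos\theta\\-g\sin\theta\cos\theta&r^{-p}\sin^2\theta\end{pmatrix}. \tag{19}$$

Let $\theta\to0$ with $r$ fixed. The eigenvalues of (19) are $1+O(\theta^2)$ and $k\theta^2(1+O(\theta^2))$. In the original basis, its leading eigenvector makes the angle $(1-g)\theta+O(\theta^3)$ with $e_1$. Let $\ell=(k\theta^2)^{1/p}(1+o(1))$ be the smaller eigenvalue of $S=F_W(X)$. In the original basis we then have

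$$\begin{aligned}
X_{11}&=1+O(\theta^2),& X_{12}&=(1-r)\theta+o(\theta),& X_{22}&=r+O(\theta^2),\\
S_{11}&=1+O(\theta^2),& S_{12}&=(1-g)\theta+o(\theta),& S_{22}&=(1-g)^2\theta^2+\ell+o(\theta^2).
\end{aligned}$$

Take $X_j=X(a_j\theta,r_j)$ with fixed $a_j\in\mathbb R$ and $r_j>0$, and put $\phi_j=a_j(1-g(r_j))$. We obtain

$$D_W(X_1,X_2)=\theta^2P+(r_1-r_2)(\ell_1-\ell_2)+o(\theta^2), \tag{20}$$

where $\ell_j=(k(r_j)a_j^2\theta^2)^{1/p}(1+o(1))$ and

$$P=2\big[a_1(1-r_1)-a_2(1-r_2)\big](\phi_1-\phi_2)+(r_1-r_2)(\phi_1^2-\phi_2^2).$$

The following four cases cover all $(\alpha,\beta)\ne(1,0)$. Each contradicts $D_W\le0$.

*Case 1: $p>1$ and $\alpha>\beta$.* Take $r_1=2$, $r_2=1$, $a_1=1$ and $a_2=0$. Then $\ell_2=0$ and $\ell_1/\theta^2\to\infty$, so (20) is positive for small $\theta$.

*Case 2: $p<1$, or $\alpha=\beta\ne1$.* Here $\ell_j=o(\theta^2)$, so $P\le0$ for all choices of the parameters. For $r_1,r_2\ne1$, the numbers $\phi_1,\phi_2$ are arbitrary. With $h(r)=(1-r)/(1-g(r))$,

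$$P=(\phi_1-\phi_2)\Big[\big(2h(r_1)+r_1-r_2\big)\phi_1-\big(2h(r_2)+r_2-r_1\big)\phi_2\Big].$$

A product of two independent linear forms takes both signs. Hence the two coefficients in the square bracket are equal, which means that

$$h(r)+r=1-\frac{2(r-1)}{r^\alpha+r^\beta-2}$$

is constant for $r\ne1$. Then $r^\alpha+r^\beta$ is an affine function of $r$. This forces $\alpha,\beta\in\{0,1\}$, which is excluded in this case.

*Case 3: $p=1$ and $\alpha>\beta>0$.* Put $v(r)=(1-g(r))^2+k(r)=1-2g(r)+1/r$. By (20), the limit of $D_W/\theta^2$ is

$$2\big[a_1(1-r_1)-a_2(1-r_2)\big](\phi_1-\phi_2)+(r_1-r_2)\big(a_1^2v(r_1)-a_2^2v(r_2)\big).$$

Take $r_1=r$, $r_2=2r$, $a_2=1$ and $2^{-\beta}<a_1<1$. As $r\to0$, the second term stays bounded. The first is asymptotic to $4(1-a_1)(a_1-2^{-\beta})r^{-\beta}$, which tends to $+\infty$.

*Case 4: $\alpha=\beta=1$.* Take $X_1=X(\theta,\theta)$ and $X_2=tX(0,\theta)$ with $1<t<\sqrt2$, and let $\theta\downarrow0$. Then $X_1\to e_1e_1^T$, $X_2\to te_1e_1^T$ and $F_W(X_2)=e_1e_1^T/t$. By (19),

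$$F_W(X_1)\to\frac1{\sqrt2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Hence $D_W(X_1,X_2)\to(1-t)\big(\frac1{\sqrt2}-\frac1t\big)>0$. ■

### 3.5 The critical exponents

We now collect the results. Recall that an instance satisfies (A1)–(A3), and that $\gamma$ is defined in (15).

**Theorem 2** *Let $n\ge3$, $\alpha\ge\beta\ge0$ and $\alpha>0$. In a)–c), let $W\succ0$ be any fixed nonscalar weight.*

*a) System (4) is solvable for every instance and every $\mu\in(0,\mu_0]$ if and only if $\alpha>\frac14$.*

*b) Let $\alpha>\frac14$. For every instance, the solutions satisfy $\|X\|+\|S\|=O(\mu^{-\gamma})$ and $X\bullet S=O(\mu^{1-\gamma})$ on $(0,\mu_0]$. For $\alpha<\frac12$, both rates are attained on some instance. In particular:*

- *$X\bullet S\to0$ as $\mu\to0$ for every instance if and only if $\alpha>\frac13$;*
- *the solutions with $\mu\in(0,\mu_0]$ form a bounded set for every instance if and only if $\alpha\ge\frac12$.*

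*c) If $\alpha<\frac12$, then (4) has more than one solution for some instance and some $\mu\le\mu_0$.*

*d) If $\alpha\ge\frac12$, there is $\varepsilon>0$, depending only on $\alpha$ and $\beta$, with the following property. For every instance, every $W\in\mathcal M_\varepsilon$ and every $\mu\in(0,\mu_0]$, system (4) has exactly one solution. This solution is analytic in $(\mu,W)$. For fixed $W$ it stays bounded as $\mu\to0$, and its accumulation points solve (2).*

*e) System (4) has exactly one solution for every instance, every $\mu\in(0,\mu_0]$ and every $W\succ0$ if and only if $(\alpha,\beta)=(1,0)$.*

*Proof.* Statement a) follows from Lemma 8 and Lemma 7 a). Statement b) follows from Lemmas 6, 7 b) and 8, together with (A1). Statement c) is Lemma 10.

For d), take $\varepsilon$ from Theorem 1. Existence follows from Lemma 8. Integrating (8) along the segment from $X_1$ to $X_2\neq X_1$ gives $D_W(X_1,X_2)<0$, so Lemma 9 gives uniqueness. The derivative $DG_{\mu,W}$ is nonsingular, and the analytic implicit function theorem gives analyticity. The remaining claims follow from Lemma 6 with $\gamma=0$.

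In e), sufficiency is the known result for the AHO map quoted in Section 1.4, and necessity is Lemma 11. ■

The thresholds for existence and uniqueness are not caused by infeasibility.

**Corollary 1** *Statements a), c), d) and e) of Theorem 2 remain true if we consider only strictly feasible pairs (1) satisfying (A1), with $\triangle b=0$, $\triangle C=0$ and all $\mu>0$.*

*Proof.* The positive statements hold because $\mu_0$ is arbitrary for such pairs. The examples of nonuniqueness supplied by Lemma 9 are of this kind.

For the necessity in a), let $\alpha\le\frac14$. Take $A_1,A_2$ from Lemma 7, with $b=(0,n-1)$ and $C=I$. This pair is strictly feasible. If $(X,y,S)$ is one of its weighted centers with parameter $1/\mu$, then $\mu(X,y,S)$ is a weighted center of the instance of Lemma 7 with parameter $\mu$. Hence the strictly feasible pair has no weighted center once the parameter is sufficiently large. ■
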